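\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Fn}{\mathfrak F}
\newcommand{\hT}{\widehat T}
\newcommand{\hP}{\widehat P}
\newcommand{\hK}{\widehat{\mathcal K}}
\newcommand{\hJ}{\widehat{\mathcal J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variational Galerkin Models of Kolmogorov Backward Operators:\\
A Short Proof of Quasi-Optimality}
\author{Claude}
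\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward solution operator of a Markov process can be reduced to a matrix
by learning it from data and compressing the result to a variationally
selected space of observables. Xu, Valva, Gao, and Ishikawa proved that the
selected space is quasi-optimal, up to the errors of learning, sampling, and
optimization. We give a shorter proof of their theorem under the same
hypotheses. The exact objective, the computed objective, and the learning
error are written as distances among four points of one vector space, and the
theorem follows from two lines of inequalities, with no auxiliary lemma. The
same two lines prove more: the bound holds for the true error of the computed
Galerkin model, which dominates the objective of its space. A four-state
Markov chain attains the resulting bound. We also derive the accompanying
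spectral and forecast estimates with smaller constants.
\end{abstract}

\noindent\textbf{Key words.} Kolmogorov backward equation, Koopman operator,
Galerkin approximation, quasi-optimality, dictionary learning, least squares

\smallskip
\noindent\textbf{MSC codes.} 37M10, 47A15, 47A58, 60J35

\section{Introduction}\label{sec:intro}

A reduced model built from observations is selected by an error that can be
computed, but it is judged by an error that involves the unknown dynamics. For
a time-homogeneous Markov process and a lag \(\tau>0\), the unknown object is
the solution operator
\[
    (Tf)(x)\coloneqq\mathbb E\bigl[f(X_\tau)\mid X_0=x\bigr]
\]
of the Kolmogorov backward equation. One wants to know how well a model
selected from data reproduces \(T\).

Extended dynamic mode decomposition fits a matrix on a prescribed dictionary
\cite{williams}, and the dictionary can be optimized together with the matrix
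\cite{li}. Residuals and principal angles measure how far its span is from
being invariant \cite{colbrook,haseli,conradie}, and they also serve as
criteria for training \cite{conradie,coote}. The effect of replacing integrals
by sums is well understood for least squares, where it is governed by the
equivalence of the empirical and exact norms \cite{cohen,eigel}.

The backward-solution-operator (BSO) method of Xu, Valva, Gao, and Ishikawa
\cite{xu} first learns an estimator \(\hT\) of \(T\). It then selects a space
by minimizing a computed objective \(\hJ\), which stands in for an exact
objective \(\cJ\) measuring invariance and reconstruction. Their
quasi-optimality theorem \cite[Theorem~4.2]{xu} states that the selected space
\(\widehat V\) satisfies
\begin{equation}\label{eq:xu}
    \cJ(\widehat V)^{1/2}
    \le\varepsilon_\Theta
    \coloneqq\frac{1+\eta_\Theta}{1-\eta_\Theta}
    \Bigl(\inf_{\theta\in\Theta}\cJ(V_\theta)^{1/2}
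    +2\Delta_\Theta+\zeta^{1/2}\Bigr),
\end{equation}
where \(V_\theta\) are the candidates, \(\Delta_\Theta\) is the learning
error, \(\eta_\Theta<1\) is the sampling error, and \(\zeta\) is the tolerance
of the search. Their proof, the only one we know of, compares the residuals of
the exact and empirical projections. It then passes from \(\hJ\) to \(\cJ\)
through a third objective, formed with the learned operator and the exact norm.

We shorten the argument by comparing models. A model on a space \(V\) consists
of an operator on \(V\) and an approximation in \(V\) of each observable to be
reconstructed. Each objective is a distance to the nearest model, so it can be
bounded by inserting the model that is nearest for the other objective. This
yields three results.
\begin{itemize}
\item The bound \eqref{eq:xu} follows directly from the definitions, and it
remains true when its left-hand side is replaced by the true error of the
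computed model (Theorem~\ref{thm:main}). Eigenpair residuals and forecasts on
the selected space are then controlled without any perturbation estimate for
projections (Corollary~\ref{cor:selected}).
\item The bound that the argument gives, before it is rounded up to
\(\varepsilon_\Theta\), is attained (Proposition~\ref{prop:sharp}).
\item For a space that need not come from the search, the spectral estimate of
\cite[Theorem~4.3]{xu} reduces to one identity and a known least-squares
bound. Its constants improve, as do those of the forecast estimate
\cite[Theorem~4.5]{xu} (Proposition~\ref{prop:fixed}).
\end{itemize}
The first result does not depend on the other two.

The ideas that we combine are not new. Treating the reduced matrix as a
variable of the minimization is the formulation of Li, Dietrich, Bollt, and
Kevrekidis \cite{li}. That the Galerkin compression minimizes the residual,
and that residuals are backward errors, is classical \cite{kahan,stewart}. The
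pattern of changing the norm, using minimality, and changing back is standard
for empirical and sketched least squares; see \cite[Remark~2.18]{eigel} and
\cite[Proposition~C.1]{epperly}. Our contribution is to put the whole BSO
selection step into this pattern.

Section~\ref{sec:prelim} contains the definitions, Section~\ref{sec:analysis}
the statements, and Section~\ref{sec:conclusion} closing remarks. The complete
proof of the main theorem is Appendix~\ref{app:main}. The additional results
are proved in Appendix~\ref{app:supp}.

\section{Preliminaries}\label{sec:prelim}

We adopt the setting of \cite{xu} and restate the parts that are needed.

\paragraph{Notation}
Let \(\rho\) be a probability measure on the state space \(\Omega\), and let
\(\cH\coloneqq L^2(\Omega,\rho;\mathbb R)\), with inner product
\(\ip{\cdot}{\cdot}\). We write \(\|\cdot\|\) for its norm and the induced
operator norms, and \(\|\cdot\|_2\) for the Euclidean norm. The operator \(T\)
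is assumed to be bounded on \(\cH\), with \(M_T\coloneqq\|T\|\); the estimates
use no other property of it. Eigenpairs refer to complexifications.

Let \(\Fn\) be a linear space of square-integrable real functions that are
defined at every point. Nodes \(x_1,\ldots,x_n\in\Omega\) and positive weights
\(w_k\) with sum one give
\[
    \ip{u}{v}_n\coloneqq\sum_{k=1}^nw_k\,u(x_k)v(x_k),
    \qquad
    \|u\|_n\coloneqq\ip{u}{u}_n^{1/2},
    \qquad u,v\in\Fn .
\]
We fix an estimator \(\hT\colon\Fn\to\Fn\), reconstruction observables
\(\cG=\{g_1,\ldots,g_q\}\subset\Fn\), and a weight \(\alpha>0\).

\subsection{Candidate spaces and their errors}\label{sec:candidates}

Each \(\theta\) in a set \(\Theta\) specifies an \(m\)-dimensional space
\(V=V_\theta\subset\Fn\) and a basis \(\widehat\psi_1,\ldots,\widehat\psi_m\)
of \(V\) that is orthonormal for \(\ip{\cdot}{\cdot}_n\). When \(\theta\) is
fixed, we omit it from the notation. On \(V\), the symbol \(\hT\) means the
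linear map with values \(\hT\widehat\psi_j\) on this basis; as in
\cite[Remark~3.2]{xu}, this convention admits nonlinear estimators. Put
\[
    W\coloneqq V+\hT V+\spanop\cG .
\]
Following \cite{xu}, we assume that \(\|\cdot\|\) is a norm on \(W\), so that
\(W\) may be regarded as a subspace of \(\cH\). The learning and sampling
errors of the candidate are
\[
    \Delta\coloneqq\|(\hT-T)|_V\|,
    \qquad
    \eta\coloneqq\sup_{u,v\in W,\ \|u\|=\|v\|=1}
    |\ip{u}{v}_n-\ip{u}{v}|,
\]
and \(\Delta_\Theta\), \(\eta_\Theta\) are their suprema over \(\Theta\).
Taking \(u=v\) gives
\begin{equation}\label{eq:norms}
    (1-\eta)\|u\|^2\le\|u\|_n^2\le(1+\eta)\|u\|^2,
    \qquad u\in W .
\end{equation}

\subsection{The exact and computed objectives}\label{sec:objectives}

Let \(P\colon\cH\to V\) and \(\hP\colon\Fn\to V\) be the orthogonal
projections for \(\ip{\cdot}{\cdot}\) and \(\ip{\cdot}{\cdot}_n\),
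respectively. The computed Galerkin operator is \(\hK\coloneqq\hP\hT|_V\). Its
matrix and the Gram matrix of the images are
\[
    \widehat K\coloneqq
    \bigl[\ip{\widehat\psi_i}{\hT\widehat\psi_j}_n\bigr]_{i,j=1}^m,
    \qquad
    \widehat L\coloneqq
    \bigl[\ip{\hT\widehat\psi_i}{\hT\widehat\psi_j}_n\bigr]_{i,j=1}^m .
\]
With the invariance defect \(\cI(V)\coloneqq\|(I-P)T|_V\|\), the two
objectives are
\begin{align*}
    \cJ(V)&\coloneqq\cI(V)^2+\alpha\max_j\|g_j-Pg_j\|^2,\\
    \hJ(\theta)&\coloneqq
    \lambda_{\max}(\widehat L-\widehat K^\top\widehat K)
    +\alpha\max_j\|g_j-\hP g_j\|_n^2 .
\end{align*}
Given \(\zeta\ge0\), the method selects any \(\widehat\theta\in\Theta\) with
\begin{equation}\label{eq:search}
    \hJ(\widehat\theta)\le\inf_{\theta\in\Theta}\hJ(\theta)+\zeta,
\end{equation}
and sets \(\widehat V\coloneqq V_{\widehat\theta}\).

\section{Error analysis for the computed Galerkin model}\label{sec:analysis}

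Spectra and forecasts are computed from \(\hK\) and the functions
\(\hP g_j\). We therefore measure the true error of these objects,
\[
    \cE(\theta)\coloneqq
    \Bigl(\|T|_V-\hK\|^2+\alpha\max_j\|g_j-\hP g_j\|^2\Bigr)^{1/2},
\]
where all norms are those of \(L^2(\rho)\). The statements below are
deterministic, so the nodes, the estimator, and the candidates may depend on
one another in any way.

\subsection{Quasi-optimality of the selection}\label{sec:selection}

\begin{theorem}[Quasi-optimality of the computed model]\label{thm:main}
Let \(\eta_\Theta<1\), let \(\widehat\theta\) satisfy \eqref{eq:search}, and
set
\[
    \kappa\coloneqq\Bigl(\frac{1+\eta_\Theta}{1-\eta_\Theta}\Bigr)^{1/2},
    \qquad
    s\coloneqq\inf_{\theta\in\Theta}\cJ(V_\theta)^{1/2}.
\]
Then
\begin{equation}\label{eq:main}
    \cJ(\widehat V)^{1/2}
    \le\cE(\widehat\theta)
    \le\varepsilon
    \coloneqq\Delta_\Theta
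    +\kappa\bigl(\kappa^2(s+\Delta_\Theta)^2+\zeta\bigr)^{1/2}.
\end{equation}
Moreover, \(\varepsilon\le\varepsilon_\Theta\), so that \eqref{eq:xu} holds.
\end{theorem}

The proof shares with that of \cite{xu} the use of \eqref{eq:norms} and
\eqref{eq:search}, and the interpretation of
\(\widehat L-\widehat K^\top\widehat K\) as a Gram matrix of residuals, which
comes from residual dynamic mode decomposition \cite{colbrook}. It dispenses
with the comparison of projection residuals in \cite[Lemma~B.1]{xu}, and with
the third objective and its Lipschitz estimate in \cite[Lemma~B.2]{xu}.

The bound \(\cJ(\widehat V)^{1/2}\le\varepsilon\) can also be extracted from
those lemmas. The gain in the statement is the middle term of
\eqref{eq:main}. In \cite{xu}, reaching the computed operator takes two
further steps, an estimate of \(\hP-P\) and the one-step bound
\cite[Proposition~4.1]{xu}, and gives
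\(\|T|_{\widehat V}-\hK\|\le
(\varepsilon_\Theta+\Delta_\Theta)/(1-\eta_\Theta)\). Here the smaller bound
\(\varepsilon\) appears on the way to \eqref{eq:xu}.

\subsection{Spectra and forecasts on the selected space}

The method forecasts \(T^Nf\) by \(\hK^N\hP f\). Write
\(M\coloneqq\max\{M_T,\|\hK\|\}\).

\begin{corollary}[Residual and forecast bounds]\label{cor:selected}
In the setting of Theorem~\ref{thm:main}, take \(\theta=\widehat\theta\).
Every eigenpair \((\mu,\varphi)\) of \(\hK\) satisfies
\(\|T\varphi-\mu\varphi\|\le\varepsilon\|\varphi\|\). For \(f\in\cG\) and
\(N\ge1\),
\begin{equation}\label{eq:selected}
    \|T^Nf-\hK^N\hP f\|
    \le\varepsilon\bigl(\alpha^{-1/2}M_T^N+\kappa NM^{N-1}\|f\|\bigr).
\end{equation}
\end{corollary}

Since \(\kappa\le(1-\eta_\Theta)^{-1}\), this implies the forecast bound for
the selected space in \cite[Theorem~4.5]{xu}.

\subsection{Sharpness}

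The next result shows that \(\varepsilon\) is the exact worst case whenever it
is small, even for the weaker conclusion about \(\cJ(\widehat V)\).

\begin{proposition}[Attainment of the bound]\label{prop:sharp}
Prescribe values \(\eta_\Theta\in[0,1)\) and \(s,\Delta_\Theta,\zeta\ge0\) for
which \(\varepsilon\le1/6\). There are a continuous-time Markov chain on four
states with invariant measure \(\rho\), a linear estimator, weighted nodes,
and two candidates that realize these values, together with a choice of
\(\widehat\theta\) satisfying \eqref{eq:search} for which
\(\cJ(\widehat V)^{1/2}=\varepsilon\).
\end{proposition}

In particular, neither the factor \((1+\eta_\Theta)/(1-\eta_\Theta)\) nor the
coefficient \(2\) in \eqref{eq:xu} can be lowered. For the first, take
\(\Delta_\Theta=\zeta=0\); for the second, take \(\eta_\Theta=s=\zeta=0\).

\subsection{Spectra and forecasts on an arbitrary space}

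We finally consider a single candidate, selected or not. Let \(E_\star\) be an
\(m\)-dimensional \(T\)-invariant subspace with inclusion
\(\iota\colon E_\star\to\cH\) and orthogonal projection \(P_\star\), and put
\(d\coloneqq\|P-P_\star\|\). This subspace is needed only for the first of the
following bounds.

\begin{proposition}[Bounds for a fixed space]\label{prop:fixed}
Let \(\eta<1\) and \(\gamma\coloneqq(1-\eta^2)^{-1/2}\). There is a linear
isometry \(\cQ\) of \(E_\star\) onto \(V\) with
\(\|\cQ-\iota\|\le\sqrt2\,d\) and
\begin{equation}\label{eq:spectral}
    \|\cQ^{-1}\hK\cQ-T|_{E_\star}\|
    \le\gamma\bigl(\Delta+2\sqrt2\,M_Td\bigr).
\end{equation}
For \(f\in\spanop\cG\) and \(N\ge1\),
\begin{equation}\label{eq:forecast}
    \|T^Nf-\hK^N\hP f\|
    \le(1+\eta\gamma)M^N\|f-Pf\|
    +\gamma NM^{N-1}\bigl(\cI(V)+\Delta\bigr)\|Pf\| .
\end{equation}
\end{proposition}

Both \(\gamma\) and \(1+\eta\gamma\) are at most \((1-\eta)^{-1}\). Hence
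\eqref{eq:spectral} implies the bound \((\Delta+4M_Td)/(1-\eta)\) of
\cite[Theorem~4.3]{xu}, and \eqref{eq:forecast} implies the first bound of
\cite[Theorem~4.5]{xu}. If \(\Delta\to0\) and \(d\to0\) while \(\eta\) stays
away from one, then \(\cQ\to\iota\) and \(\cQ^{-1}\hK\cQ\to T|_{E_\star}\). As
in \cite{xu}, the computed eigenvalues and spectral subspaces then converge, by
the continuity of eigenvalues and total Riesz projections in finite dimensions
\cite[Chap.~II, \S5]{kato}.

\section{Conclusion}\label{sec:conclusion}

The BSO selection step is a nearest-point problem in which the target is moved
by at most \(\Delta_\Theta\) and the norm is distorted by at most \(\kappa\).
Seen in this way, its quasi-optimality has a two-line derivation that also
covers the computed model and gives the exact worst-case constant.

As in \cite{xu}, the result is useful only when \(\Delta_\Theta\) and
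\(\eta_\Theta\) can be controlled, and we have added no estimate for either.
We have also not revisited \cite[Theorem~4.4]{xu}, which relates \(\cI(V)\) to
\(d\) and involves neither the estimator nor the sample.

\appendix

\section{Proof of the main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix \(\theta\in\Theta\). On the vector space of pairs \(z=(A,b)\), with
\(A\colon V\to\cH\) linear and \(b\in\cH^q\), take the Euclidean combination
of the operator norm and a weighted maximum norm,
\[
    |z|^2\coloneqq\sup_{v\in V\setminus\{0\}}\frac{\|Av\|^2}{\|v\|^2}
    +\alpha\max_j\|b_j\|^2 .
\]
For pairs with values in \(W\), define \(|z|_n\) by the same formula with
\(\|\cdot\|_n\) throughout. By \eqref{eq:norms}, this changes each of the two
terms by a factor in \([\kappa^{-2},\kappa^2]\), so \(|z|\le\kappa|z|_n\) and
\(|z|_n\le\kappa|z|\) for such pairs.

With \(g=(g_1,\ldots,g_q)\), consider the two targets and their projections,
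\[
    t\coloneqq(T|_V,g),\qquad
    \widehat t\coloneqq(\hT|_V,g),\qquad
    p\coloneqq(PT|_V,Pg),\qquad
    \widehat p\coloneqq(\hP\hT|_V,\hP g).
\]
The pair \(\widehat t\) has values in \(W\), and \(p\), \(\widehat p\) have
values in \(V\subset W\). Their distances are
\[
    |t-\widehat t\,|=\Delta,\qquad
    |t-p|=\cJ(V)^{1/2},\qquad
    |t-\widehat p\,|=\cE(\theta),\qquad
    |\widehat t-\widehat p\,|_n=\hJ(\theta)^{1/2}.
\]
The first three equalities are definitions. The fourth is Pythagoras' theorem:
for \(v=\sum_jc_j\widehat\psi_j\), we have \(\|v\|_n=\|c\|_2\) and
\(\|\hT v-\hP\hT v\|_n^2=c^\top\widehat Lc-\|\widehat Kc\|_2^2\).

An orthogonal projection sends each function to its nearest point in \(V\).
Thus \(p\) is at least as close to \(t\) as \(\widehat p\) is in \(|\cdot|\),
and \(\widehat p\) is at least as close to \(\widehat t\) as \(p\) is in
\(|\cdot|_n\). With the triangle inequality, we obtain
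\begin{align}
    \cJ(V)^{1/2}
    &\le|t-\widehat p\,|
    \le\Delta+|\widehat t-\widehat p\,|
    \le\Delta+\kappa\,\hJ(\theta)^{1/2},
    \label{eq:one}\\
    \hJ(\theta)^{1/2}
    &\le|\widehat t-p|_n
    \le\kappa\,|\widehat t-p|
    \le\kappa\bigl(\Delta+\cJ(V)^{1/2}\bigr).
    \label{eq:two}
\end{align}
Since \eqref{eq:two} holds for every \(\theta\), \eqref{eq:search} gives
\(\hJ(\widehat\theta)\le\kappa^2(s+\Delta_\Theta)^2+\zeta\). Inserting this in
\eqref{eq:one} at \(\theta=\widehat\theta\) proves \eqref{eq:main}. Finally,
\(\varepsilon\le\Delta_\Theta+\kappa^2(s+\Delta_\Theta)+\kappa\zeta^{1/2}
\le\varepsilon_\Theta\) because \(\kappa\ge1\).
\end{proof}

\section{Proofs of the supplementary results}\label{app:supp}

\subsection{Proof of Corollary~\ref{cor:selected}}

\begin{proof}
By \eqref{eq:main}, \(\|T|_V-\hK\|\le\varepsilon\), which gives the assertion
on eigenpairs. For any candidate and any \(v\in V\), the usual telescoping sum
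gives
\begin{equation}\label{eq:telescope}
    \|T^Nv-\hK^Nv\|
    =\Bigl\|\sum_{k=0}^{N-1}T^{N-1-k}(T-\hK)\hK^kv\Bigr\|
    \le NM^{N-1}\|T|_V-\hK\|\,\|v\| .
\end{equation}
Apply this to \(v=\hP f\), which satisfies \(\|v\|\le\kappa\|f\|\) by
\eqref{eq:norms} and \(\|\hP f\|_n\le\|f\|_n\). Adding
\(\|T^N(f-\hP f)\|\le M_T^N\alpha^{-1/2}\varepsilon\), which also follows from
\eqref{eq:main}, yields \eqref{eq:selected}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Write \(\eta\) and \(\Delta\) for the prescribed values of \(\eta_\Theta\) and
\(\Delta_\Theta\), and note that \(s\le\varepsilon\le1/6\). Let \(\rho\) be
uniform on \(\Omega=\{(\pm1,0),(0,\pm1)\}\), let \(\Fn=\cH\), and let \(u_i\)
be \(\sqrt2\) times the \(i\)th coordinate. Use the four states as nodes, with
weight \((1-\eta)/4\) at \((\pm1,0)\) and \((1+\eta)/4\) at \((0,\pm1)\). The
functions \(1,u_1,u_2\) are orthonormal in \(\cH\), and their empirical Gram
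matrix is \(\diag(1,1-\eta,1+\eta)\).

For \(0\le c\le3\), define
\[
    Bf\coloneqq s\ip{u_1}{f}u_2+\varepsilon\ip{u_2}{f}u_1,
    \qquad
    \cL f\coloneqq\ip{1}{f}1-f+cBf .
\]
The off-diagonal entries of \(\cL\) are
\(\frac14\bigl(1+cs\,u_2(x)u_1(y)+c\varepsilon\,u_1(x)u_2(y)\bigr)\). They are
nonnegative, because at most one of the two products is nonzero and
\(2cs\le2c\varepsilon\le1\). Also \(\cL1=0\) and \(\ip{1}{\cL f}=0\). Hence
\(\cL/\tau\) generates a Markov chain with invariant measure \(\rho\) and
solution operator \(T=e^{\cL}\). On \(\spanop\{u_1,u_2\}\) we have
\(B^2=s\varepsilon I\), so there \(T=a(c)I+h(c)B\) with a scalar \(a(c)\) and
\[
    h(c)=e^{-1}\sum_{l\ge0}\frac{c^{2l+1}(s\varepsilon)^l}{(2l+1)!}.
\]
Since \(h(0)=0\) and \(h(3)\ge3/e>1\), we can fix \(c\) with \(h(c)=1\). Then
\(Tu_1=a(c)u_1+su_2\) and \(Tu_2=a(c)u_2+\varepsilon u_1\).

Take \(\Theta=\{1,2\}\), \(V_i=\spanop\{1,u_i\}\), \(\cG=\{1\}\), and
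\[
    \hT f\coloneqq Tf+\Delta\bigl(\ip{u_1}{f}u_2-\ip{u_2}{f}u_1\bigr).
\]
Both candidates have learning error \(\Delta\). Both have sampling error
\(\eta\), because \(u_i\in W\subset\spanop\{1,u_1,u_2\}\) for the \(i\)th
candidate. The reconstruction terms vanish, and
\[
    \cJ(V_1)=s^2,\quad
    \cJ(V_2)=\varepsilon^2,\quad
    \hJ(1)=\kappa^2(s+\Delta)^2,\quad
    \hJ(2)=\kappa^{-2}(\varepsilon-\Delta)^2=\hJ(1)+\zeta .
\]
Thus \(\widehat\theta=2\) satisfies \eqref{eq:search} and attains the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
Extend \(\hP|_W\) to \(\cH\) by \(\Pi\coloneqq\hP P_W\), where \(P_W\) is the
orthogonal projection of \(\cH\) onto \(W\). Then \(\Pi\) is the identity on
\(V\), and \(\hK=\Pi\hT|_V\). We claim that
\begin{equation}\label{eq:oblique}
    \|(\Pi-P)u\|\le\eta\gamma\|u-Pu\|,
    \qquad u\in\cH .
\end{equation}
This estimate is known for sketched least squares \cite{jia}; we include a
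proof. For \(u\in W\), put \(r=u-\hP u\) and \(v=Pr=(P-\hP)u\). Since
\(\ip{v}{r}_n=0\), we have \(\|v\|^2=\ip{v}{r}\le\eta\|v\|\|r\|\). Therefore
\(\|v\|^2\le\eta^2\|r\|^2=\eta^2(\|v\|^2+\|u-Pu\|^2)\), which is
\eqref{eq:oblique}. For general \(u\), apply this to \(P_Wu\) and use
\(PP_W=P_WP=P\). As \(1+\eta^2\gamma^2=\gamma^2\), Pythagoras' theorem and the
Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:pi}
    \|u-\Pi u\|\le\gamma\|u-Pu\|,
    \qquad
    \|\Pi u\|\le\|Pu\|+\eta\gamma\|u-Pu\|\le\gamma\|u\| .
\end{equation}

The singular value decomposition of \(P|_{E_\star}\) provides orthonormal
bases \((u_i)\) of \(E_\star\) and \((v_i)\) of \(V\), the principal vectors
\cite{bjorck}, with \(\ip{u_i}{v_j}=\sigma_i\delta_{ij}\) and
\(0\le\sigma_i\le1\). Set \(\cQ u_i\coloneqq v_i\). The vectors \(v_i-u_i\)
are mutually orthogonal, with squared norms
\(2(1-\sigma_i)\le2(1-\sigma_i^2)=2\|(P_\star-P)u_i\|^2\le2d^2\). Hence
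\(\|\cQ-\iota\|\le\sqrt2\,d\). For \(A\coloneqq T|_{E_\star}\), invariance
means \(T\iota=\iota A\), so that
\[
    \hK\cQ-\cQ A
    =\Pi\bigl[(\hT-T)\cQ+T(\cQ-\iota)-(\cQ-\iota)A\bigr].
\]
Taking norms and using \eqref{eq:pi} proves \eqref{eq:spectral}.

Likewise, \(T|_V-\hK=(I-\Pi)T|_V+\Pi(T-\hT)|_V\) has norm at most
\(\gamma(\cI(V)+\Delta)\). Following \cite{xu}, split the forecast error as
\[
    T^Nf-\hK^N\hP f=T^N(f-Pf)+(T^N-\hK^N)Pf+\hK^N(P-\hP)f .
\]
The first term has norm at most \(M^N\|f-Pf\|\). Bounding the second by
\eqref{eq:telescope}, and the third by \eqref{eq:oblique} with \(f\in W\),
proves \eqref{eq:forecast}.
\end{proof}

\end{document}
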